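# Oja depth of every order for object data: identifiability and a sharp efficiency bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an Oja depth of every order $k$ on every complete separable metric space. It is computed from distances and a reference distribution, and on $\mathbb R^k$ it equals the classical Oja depth. We prove that it determines the underlying distribution, even from its values on the supports alone. For Gaussian scale mixtures in Hilbert spaces, we find the exact worst-case efficiency of the deepest point over all covariance operators and all directions. This efficiency is zero for $k=1,2$, equals $5/(3\pi)$ for $k=3$, and tends to one as $k$ grows. A penalized version has breakdown point close to $1/2$ on Hilbert spaces and on all complete Riemannian manifolds. In contrast, three outliers suffice to break the existing metric Oja median on the manifold of positive definite matrices.

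## 1. Introduction

### 1.1. Background

Distributions, matrices, networks and other object data are commonly modelled as points of a metric space $(\mathcal X,d)$. Depth functions order such data from the centre outwards, and the deepest object estimates location. The half-space, lens and spatial depths all have metric versions that return the original depth in Euclidean space (Dai and López-Pintado, 2023; Geenens et al., 2023; Virta, 2023).

The simplicial volume depth of Oja (1983) is harder to extend, because the determinant that expresses a squared volume through distances can be negative in a general metric space. Zamanifarizhandi and Virta (2024) solved this for three-dimensional simplices by adding a correction term. Their depth performed well in experiments, and they asked whether other simplex dimensions can be used.

The correction has a cost. The main attraction of the Oja median in $\mathbb R^k$ is affine equivariance, which makes its efficiency independent of the covariance. The spatial median, by comparison, loses efficiency along the minor axes of elongated data (Brown, 1983). The corrected depth is not affine invariant, and on planar data its population maximizer is exactly the spatial median. Moreover, object data are often infinite-dimensional, so full-dimensional simplices are unavailable. It is therefore unclear whether the statistical advantage of Oja's construction can be kept at all. We show that it can, and that three is the smallest order that keeps it.

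### 1.2. Our contributions

(i) We define an Oja depth of arbitrary order which needs no correction term and reduces exactly to the classical one (Theorem 1).

(ii) We prove that this depth determines the distribution, for every order and every metric space (Theorem 2).

(iii) We prove that in Hilbert spaces the worst-case directional efficiency of the order-$k$ median, relative to the mean, is
$$
\gamma_1=\gamma_2=0,\qquad
\gamma_k=\frac{2\,\Gamma((k+1)/2)^2}{k\,\Gamma(k/2)^2}\cdot\frac{k^2-4}{k^2-1}\quad(k\ge3). \tag{1}
$$
The value is the same in every dimension greater than $k$, including infinite dimension (Theorem 3).

(iv) We show that the correction term of Zamanifarizhandi and Virta gives breakdown point close to $1/2$ when combined with our construction (Theorem 4). Their own estimator has this property in Hilbert spaces but not in negatively curved ones (Theorem 5).

### 1.3. Contents

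Section 2 reviews earlier work. Section 3 introduces the depth, and Section 4 studies its deepest object. Section 5 lists open questions. The proofs are in the appendices.

## 2. Review of existing simplicial volume depths

Throughout, $(\mathcal X,d)$ is complete and separable, $o\in\mathcal X$ is a fixed point, and $|\cdot|$ applied to a matrix is its determinant. Put
$$
b(x;y,z):=\tfrac12\{d^2(x,y)+d^2(x,z)-d^2(y,z)\},
$$
and let $B_k(x,x_1,\dots,x_k)$ be the matrix with entries $b(x;x_i,x_j)$. In a Hilbert space, $|B_k|^{1/2}$ is $k!$ times the volume of the simplex with these vertices. Zamanifarizhandi and Virta (2024) define $D_{O3}(x)=1/\{1+\mathbb E\,h(x,X_1,X_2,X_3)\}$, where
$$
h(x,x_1,x_2,x_3):=\Big\{|B_3|+4\prod_{j=1}^3d^2(x,x_j)\Big\}^{1/2}. \tag{2}
$$
They also consider an uncorrected quantity $D_{O2}$ based on $|B_2|^{1/2}$.

Corrections of this type cannot stay small as the order grows. At the centre of a star with $k$ unit legs, $|B_k|=-2^{k-1}(k-2)$. In Euclidean space, on the other hand, $0\le|B_k|\le\prod_jd^2(x,x_j)$. The correction would thus dominate the volume.

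In $\mathbb R^p$, minimizing the mean volume of $k$-dimensional simplices gives the spatial median for $k=1$ and the Oja median for $k=p$. Vitale (2007) introduced the intermediate medians and proposed their study. Paindaveine (2022) analysed them at the spherical Gaussian distribution. Dürre and Paindaveine (2022) and Godichon-Baggioni and Sallé (2026) proved asymptotic normality in finite dimension. We know of no earlier efficiency bound for the intermediate orders that is uniform in the covariance.

Regarding identifiability, Koshevoy (2003) showed that the classical Oja depth, known on all of $\mathbb R^p$, determines compactly supported full-dimensional distributions. For $k=1$, identifiability follows from the strong negative type of Hilbert spaces (Lyons, 2013). Some kernel depths also determine distributions (Wynne and Nagy, 2021), while the half-space depth does not (Nagy, 2021).

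## 3. New depth for object data

### 3.1. Population-level properties

Fix a reference distribution $\nu$ on $\mathcal X$ with full support and finite second moment. One always exists, for example a suitably weighted countable dense set. With $Z\sim\nu$, let
$$
B^\nu_k(x,x_1,\dots,x_k):=\Big(\operatorname{Cov}\{b(x;x_i,Z),\,b(x;x_j,Z)\}\Big)_{i,j=1}^k. \tag{3}
$$
This is a covariance matrix, so its determinant is never negative. Representing objects by their distances to reference objects is a familiar device (Pękalska and Duin, 2005). It suits the Oja depth because, in Euclidean space, (3) only applies a linear map to the data.

We treat two versions together:

- In the *general version*, $G_k:=B_k^\nu$.
- In the *flat version*, $G_k:=B_k$. This is available when $\mathcal X$ embeds isometrically in a Hilbert space, as univariate distributions with the $L_2$-Wasserstein metric do.

Write $\Delta_k:=|G_k|^{1/2}$. Let $X_0,\dots,X_k\sim P$ be independent. We call $P$ *admissible* if $\mathbb E\,d(o,X_0)<\infty$ and $\mathbb E\,\Delta_k(X_0,\dots,X_k)>0$. In $\mathbb R^p$, the second condition says that $P$ is not concentrated on an affine subspace of dimension $k-1$. For admissible $P$, define
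$$
O_k(x;P):=\frac{\mathbb E\,\Delta_k(x,X_1,\dots,X_k)}{\mathbb E\,\Delta_k(X_0,X_1,\dots,X_k)},\qquad
D_k(x;P):=\frac1{1+O_k(x;P)}. \tag{4}
$$

**Theorem 1.** *Let $k\ge1$ and let $P$ be admissible.*

*(i) There is a continuous injection $\Phi$ of $\mathcal X$ into a separable Hilbert space, with $\|\Phi(x)\|\le C\,d(o,x)$, such that $G_k$ is the Gram matrix of the vectors $\Phi(x_i)-\Phi(x)$. The depth $D_k(\cdot;P)$ is well defined and continuous.*

*(ii) If $\mathcal X=\mathbb R^k$, then for every $\nu$ the depth $D_k$ is the classical affine invariant Oja depth, normalized by the mean simplex volume. If $\mathcal X$ is a Hilbert space, then $O_k(\cdot;P)$ is convex.*

*(iii) Suppose that the version is flat, or that $\mathcal X$ is geodesic and its closed balls are compact. If $d(o,x)\to\infty$, then $\|\Phi(x)\|\to\infty$ and $D_k(x;P)\to0$.*

By (ii), in a Hilbert space the depth regions are convex and a centre of central symmetry is a deepest point. The flat $D_2$ is an increasing function of $D_{O2}$, so $D_{O2}$ does measure centrality for Hilbertian data that are not collinear. Part (iii) covers all complete Riemannian manifolds.

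Our first main result shows that the depth loses no information about $P$.

**Theorem 2.** *Let $k\ge1$, let $P$ and $Q$ be admissible, and let $X\sim P$ and $Y\sim Q$. Then*
$$
\Lambda(P,Q):=\mathbb E\{O_k(Y;P)\}\;\mathbb E\{O_k(X;Q)\}\ \ge\ 1,
$$
*with equality if and only if $P=Q$. In particular, if $D_k(\cdot;P)=D_k(\cdot;Q)$ holds $(P+Q)$-almost everywhere, then $P=Q$.*

Thus the population depth-versus-depth plot of Liu et al. (1999) lies on the diagonal only when the distributions coincide. Even for $\mathcal X=\mathbb R^k$, this needs neither compact support nor depth values away from the data. Replacing $\mathcal X$ by the support of $\nu$ shows that $\nu=(P+Q)/2$ may be used when second moments exist.

### 3.2. Sample-level properties

For a sample $X_1,\dots,X_n$ with empirical distribution $P_n$, the deepest objects minimize
$$
F_n(x):=\binom nk^{-1}\sum_{i_1<\dots<i_k}\Delta_k(x,X_{i_1},\dots,X_{i_k}).
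$$
The expected volumes in (4) are continuous under 1-Wasserstein convergence (Appendix A). Hence $D_k(x;P_n)\to D_k(x;P)$ and $\Lambda(P_n,Q_m)\to\Lambda(P,Q)$ almost surely. The limit of the two-sample statistic is one under $P=Q$ and exceeds one under every admissible alternative.

In practice one may take $\nu=P_n$. The Gram matrix of the centred points $\Phi(X_i)$ is then $B^2/n$, where $B$ is the doubly centred matrix of classical multidimensional scaling. For $k=3$, all in-sample depths cost $O(n^4)$ operations, as for $D_{O3}$. Our asymptotic and breakdown results keep $\nu$ fixed.

## 4. Efficiency and robustness of the deepest object

### 4.1. Efficiency

Let $\mathcal X=\mathcal H$ be a separable Hilbert space with $k<\dim\mathcal H\le\infty$, and use the flat version. Consider the model
$$
X=\mu+RY. \tag{5}
$$
Here $Y$ is centred Gaussian with injective covariance operator $\Sigma=\sum_i\lambda_i\,e_i\otimes e_i$. The variable $R>0$ is independent of $Y$ and satisfies $\mathbb ER^2<\infty$ and $\mathbb ER^{-1}<\infty$. The model includes the Gaussian distributions and the Student distributions with finite variance.

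**Theorem 3.** *Let $\hat\mu_n$ be measurable with $F_n(\hat\mu_n)\le\inf F_n+o_p(1/n)$.*

*(i) Under (5), $\sqrt n(\hat\mu_n-\mu)$ converges in distribution to a centred Gaussian element of $\mathcal H$ with covariance*
$$
V=(\mathbb ER^{-1})^{-2}\sum_i\frac{\lambda_i}{\varepsilon_i(\Sigma)}\,e_i\otimes e_i,
$$
*where $\varepsilon_i(\Sigma)\in(0,1]$ depends only on $i$, $k$ and $\Sigma$.*

*(ii) For every such $\mathcal H$, we have $\inf_\Sigma\inf_i\varepsilon_i(\Sigma)=\gamma_k$, with $\gamma_k$ as in (1).*

Jensen's inequality gives $(\mathbb ER^{-1})^{-2}\le\mathbb ER^2$. Therefore, for $k\ge3$,
$$
\langle Vu,u\rangle\le\gamma_k^{-1}\operatorname{Var}\langle X,u\rangle\qquad\text{for all }u\in\mathcal H. \tag{6}
$$
The constant is the best possible, and no finite constant works for $k=1,2$. Some values are given below. In general $\gamma_k=1-1/(2k)+O(k^{-2})$.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 10 | 20 |
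|---|---|---|---|---|---|---|---|---|
| $\gamma_k$ | 0 | 0 | 0.531 | 0.707 | 0.792 | 0.841 | 0.922 | 0.968 |

This is a worst-case guarantee in the style of Hodges and Lehmann (1956), with the covariance as the unknown. The first factor in (1) is the Gaussian efficiency of the classical Oja median in $\mathbb R^k$ (Oja and Niinimaa, 1985). Using the same simplices in any higher dimension therefore costs, at worst, exactly the factor $(k^2-4)/(k^2-1)$.

In $\mathbb R^p$, the general version is the flat version applied after an invertible linear map. Since (6) is invariant under such maps, it holds for every $\nu$.

### 4.2. Robustness

The classical Oja median can have asymptotic breakdown point zero (Niinimaa et al., 1990). The correction term in (2) is no longer needed to define the depth, but it repairs this defect. For $c>0$, let $F_{n,c}$ be $F_n$ with $\Delta_k$ replaced by
$$
\Big\{|G_k|+c\prod_{j=1}^k(G_k)_{jj}\Big\}^{1/2}.
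$$

**Theorem 4.** *(i) Assume the setting of Theorem 1(iii), and let $c>0$. If $m<(n-k+1)/2$ observations are replaced arbitrarily, then all minimizers of $F_{n,c}$ stay in a bounded set that does not depend on the replacements.*

*(ii) Under (5), if $c_n=o(n^{-2})$, then measurable minimizers of $F_{n,c_n}$ satisfy Theorem 3.*

A single estimator thus has breakdown point at least $(n-k+1)/(2n)$ and satisfies (6). The radius of the bounded set in our proof is of order $c^{-1/2}$, so a small $c$ gives only a weak bound on the bias.

The flat case $k=3$, $c=4$ is the estimator of Zamanifarizhandi and Virta, which is therefore robust in Hilbert spaces. In curved spaces the passage from $B_k$ to $B_k^\nu$ matters.

**Theorem 5.** *Let $\mathcal X$ be a complete CAT(0) space containing a closed convex copy of a rescaled hyperbolic plane. For every sample of size $n\ge4$ and every bounded set $K$, three observations can be replaced so that no point of $K$ maximizes the sample version of $D_{O3}$. Four replacements suffice for the in-sample maximizer.*

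The theorem applies to $p\times p$ positive definite matrices, $p\ge2$, with the affine invariant metric. The required plane is $\{\operatorname{diag}(A,I_{p-2}):|A|=1\}$.

## 5. Conclusions

The Oja depth extends exactly to metric spaces at every order, and each order determines the distribution. From order three onwards, its median has an efficiency guarantee that depends on neither dimension nor covariance.

Theorems 1, 2 and 4(i) cover curved spaces, but we have proved convexity and the efficiency bound only in Hilbert spaces. Natural next steps are (a) an efficiency theory on manifolds, (b) the choice and estimation of $\nu$, and (c) the trade-off between bias and efficiency for fixed $c$.

## Appendix A. Proof of Theorem 1

For vectors in a Hilbert space, let $[v_1,\dots,v_k]$ be the square root of their Gram determinant, with the empty bracket equal to one. In such a space $\Delta_k(x_0,\dots,x_k)=[x_1-x_0,\dots,x_k-x_0]$ is symmetric in its $k+1$ arguments, and
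$$
\Delta_k(x_0,\dots,x_k)=\Delta_{k-1}(x_1,\dots,x_k)\operatorname{dist}\{x_0,\operatorname{aff}(x_1,\dots,x_k)\}\le\prod_{i=0}^k(1+\|x_i\|). \tag{7}
$$
The inequality follows by expanding the exterior product. For finite signed measures with finite first moments, put
$$
W_k(\mu_0,\dots,\mu_k):=\int\Delta_k\,d\mu_0\cdots d\mu_k .
$$
By (7), $\Delta_k$ is Lipschitz in $x_j$ with constant $\prod_{i\ne j}(1+\|x_i\|)$. Coupling one argument at a time shows that $W_k$ is continuous under 1-Wasserstein convergence of probability measures.

(i) In the flat version, take an isometric embedding with $\Phi(o)=0$. In the general version, take
$$
\Phi(x):=b(o;x,\cdot)-\mathbb E\,b(o;x,Z)\in L^2(\nu).
$$
The triangle inequality gives $|b(o;x,z)|\le d(o,x)d(o,z)$. This yields the norm bound and, by dominated convergence, continuity. The functions $b(x;x_i,\cdot)$ and $\Phi(x_i)-\Phi(x)$ differ by a constant, so (3) is the stated Gram matrix.

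If $\Phi(x)=\Phi(x')$, then $d^2(x,\cdot)-d^2(x',\cdot)$ is constant on $\mathcal X$, since $\nu$ has full support. Evaluating at $x$ and at $x'$ gives $d(x,x')=0$. Finiteness and continuity of $O_k$ follow from (7).

(ii) In a Hilbert space, $(B_k^\nu)_{ij}=\langle x_i-x,C_\nu(x_j-x)\rangle$, where $C_\nu$ is the covariance operator of $\nu$. In $\mathbb R^k$ this gives $|B_k^\nu|=|C_\nu||B_k|$, and $|C_\nu|>0$ cancels in (4). Convexity follows from (7), because $\Phi$ is affine.

(iii) The claim about $\Phi$ is trivial in the flat version. Otherwise, let $r_n=d(o,x_n)\to\infty$. Uniformly for $z$ in bounded sets,
$$
b(o;x_n,z)/r_n=r_n-d(x_n,z)+o(1).
$$
Take $z_n$ at distance one from $o$ on a geodesic to $x_n$. Every subsequence has a further subsequence along which $z_n$ converges to some $z_*$. Along it, the displayed function is eventually at least $2/3$ on the ball of radius $1/4$ about $z_*$, and at most $1/3$ on the ball of radius $1/4$ about $o$. Both balls have positive $\nu$-mass, so $\|\Phi(x_n)\|/r_n$ stays away from zero. Hence $\|\Phi(x_n)\|\to\infty$.

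Now let $u_0,\dots,u_k$ be affinely independent. Write $y=\sum_j\beta_ju_j+y^\perp$, where $\sum_j\beta_j=1$ and $y^\perp$ is orthogonal to their affine hull. Replacing $u_j$ by $y$ gives a value of $\Delta_k$ that is at least $|\beta_j|\Delta_k(u_0,\dots,u_k)$, and also at least a positive multiple of $\|y^\perp\|$. The sum of these $k+1$ values therefore tends to infinity with $\|y\|$. Take $u_j=\Phi(X_j)$, which are affinely independent with positive probability, and apply Fatou's lemma. ∎

## Appendix B. Proof of Theorem 2

A continuous injection between Polish spaces is a Borel isomorphism onto its image. By Theorem 1(i), we may therefore assume that $P$ and $Q$ are distributions on a separable Hilbert space. Write $W=W_k$, and use powers for repeated arguments.

We use two published results.

- **Alexandrov–Fenchel inequality** (Schneider, 2014). Mixed volumes of compact convex sets satisfy $V(K,L,\mathcal C)^2\ge V(K,K,\mathcal C)V(L,L,\mathcal C)$ for any list $\mathcal C$ of further such sets.
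- **Strong negative type** (Lyons, 2013). In a separable Hilbert space, put $I(\tau,\tau'):=\iint\|x-y\|\,d\tau\,d\tau'$. If $\tau$ is a signed measure with finite first moment and total mass zero, then $I(\tau,\tau)\le0$, with equality only for $\tau=0$.

**Step 1: the inequality.** For positive measures,
$$
W(\mu_0,\mu_1,\mu_2,\dots,\mu_k)^2\ge W(\mu_0,\mu_0,\mu_2,\dots,\mu_k)\,W(\mu_1,\mu_1,\mu_2,\dots,\mu_k). \tag{8}
$$
By homogeneity and continuity, it suffices to check this for finitely supported probability measures on $\mathbb R^N$ with $N\ge k$. For independent standard Gaussian vectors $\zeta_j\in\mathbb R^N$,
$$
\mathbb E\big|\det\{(1,x_0),\dots,(1,x_k),(0,\zeta_1),\dots,(0,\zeta_{N-k})\}\big|
$$
is a positive constant times $\Delta_k(x_0,\dots,x_k)$. The expected absolute determinant of independent integrable vectors is a constant times the mixed volume of their zonoids (Schneider, 2014, Section 5.3). So $W$ is a constant times the mixed volume of the lift zonoids of the $\mu_j$ (Koshevoy and Mosler, 1998) and $N-k$ copies of a ball in $\{0\}\times\mathbb R^N$. This proves (8).

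Put $w_j=W(Q^j,P^{k+1-j})$ for $0\le j\le k+1$. Each $w_j$ is positive, because $j$ affinely independent points in the support of $Q$ can be extended to $k+1$ using points in the support of $P$. By (8), the ratios $w_{j+1}/w_j$ are nonincreasing. Hence
$$
\Lambda(P,Q)=\frac{w_1}{w_0}\cdot\frac{w_k}{w_{k+1}}\ge1.
$$

Clearly $\Lambda(P,P)=1$. Conversely, suppose that $\Lambda(P,Q)=1$. Then all the ratios equal a common value $\alpha$. Put $\sigma=Q-\alpha P$ and $\rho=P+Q$, and let $\mathcal S$ be the support of $\rho$. Since $W(\sigma,Q^j,P^{k-j})=0$ for all $j$,
$$
W(\sigma,\rho^k)=W(\sigma,\sigma,\rho^{k-1})=0. \tag{9}
$$

**Step 2: localization.** This step adapts a standard device from the theory of mixed volumes; compare Shenfeld and van Handel (2019). Fix positive measures $\mu_2,\dots,\mu_k$ and let $q=W(\cdot,\cdot,\mu_2,\dots,\mu_k)$. We claim:

> If $q(\sigma,\rho)=0$, then $q(\sigma,\sigma)\le0$. If also $q(\sigma,\sigma)=0$, then $q(\sigma,\delta_x)=0$ for all $x\in\mathcal S$.

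Let $\mathcal M$ be the space of signed measures with bounded density with respect to $\rho$. If $q(\rho,\rho)=0$, then $q$ vanishes on $\mathcal M$, because its kernel is nonnegative. Otherwise, take $\tau\in\mathcal M$ with $q(\tau,\rho)=0$. Applying (8) to $\tau+a\rho$ and $\rho$, with $a$ large, gives $q(\tau,\tau)\le0$. So $q$ is negative semidefinite on this hyperplane.

If $q(\sigma,\sigma)=0$, the Cauchy–Schwarz inequality gives $q(\sigma,\tau)=0$ on the hyperplane, and hence on all of $\mathcal M$. The continuous function $x\mapsto q(\sigma,\delta_x)$ then vanishes on $\mathcal S$. This proves the claim.

We now show by induction on $m=1,\dots,k$ that
$$
W(\sigma,\delta_{x_1},\dots,\delta_{x_m},\rho^{k-m})=0\qquad\text{for all }x_1,\dots,x_m\in\mathcal S. \tag{10}
$$
The case $m=1$ follows from (9) and the claim. Assume (10) for some $m<k$. Fix $x_1,\dots,x_{m-1}\in\mathcal S$, and for $x\in\mathcal S$ let
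$$
q_x=W(\cdot,\cdot,\delta_{x_1},\dots,\delta_{x_{m-1}},\delta_x,\rho^{k-m-1}).
$$
By (10), $q_x(\sigma,\rho)=0$, so $q_x(\sigma,\sigma)\le0$. Integrating (10) against $\sigma$ in $x_m$ gives $\int q_x(\sigma,\sigma)\,d\rho(x)=0$. By continuity, $q_x(\sigma,\sigma)=0$ for every $x\in\mathcal S$. The claim now gives (10) for $m+1$.

**Step 3: lowering the order.** We first record an observation. Suppose that $\rho'$ is a positive measure and
$$
I(\tau,\tau)=I(\tau,\rho')=0<I(\rho',\rho').
$$
Then $\tau=0$. Indeed, choose $a$ so that $\tau-a\rho'$ has mass zero. Negative type gives $a^2I(\rho',\rho')\le0$, so $a=0$, and strong negative type gives $\tau=0$.

Let $(H_j)$ be the statement that $W_j(\sigma,\delta_{x_1},\dots,\delta_{x_j})=0$ for all $x_i\in\mathcal S$. Step 2 proves $(H_k)$. We show that $(H_j)$ implies $(H_{j-1})$ for $2\le j\le k$.

Fix $x_2,\dots,x_j\in\mathcal S$. We may assume that they are affinely independent, since otherwise $\Delta_{j-1}(\cdot,x_2,\dots,x_j)=0$. Put $\beta=\Delta_{j-2}(x_2,\dots,x_j)>0$. Let $\pi(x)$ be the component of $x-x_2$ orthogonal to their affine hull. When $\pi(x)\ne0$, let $J(x)$ be the orthogonal projection onto the line spanned by $\pi(x)$. With the Hilbert–Schmidt norm,
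$$
\Delta_j(x,y,x_2,\dots,x_j)=\frac{\beta}{\sqrt2}\,\|\pi(x)\|\,\|\pi(y)\|\,\|J(x)-J(y)\|_{\rm HS}.
$$
Let $\tau$ and $\rho'$ be the images of $\|\pi\|\sigma$ and $\|\pi\|\rho$ under $J$. Then $(H_j)$ gives $I(\tau,\tau)=I(\tau,\rho')=0$. Also $I(\rho',\rho')>0$, since $\mathcal S$ has affine dimension at least $j$. By the observation, $\tau$ has mass zero. That is,
$$
W_{j-1}(\sigma,\delta_{x_2},\dots,\delta_{x_j})=\beta\int\|\pi\|\,d\sigma=0,
$$
which is $(H_{j-1})$.

Finally, $(H_1)$ gives $I(\sigma,\sigma)=I(\sigma,\rho)=0$. The observation yields $\sigma=0$, so $\alpha=1$ and $P=Q$. The last assertion of the theorem follows because $\mathbb E\,O_k(X;P)=\mathbb E\,O_k(Y;Q)=1$. ∎

## Appendix C. Proof of Theorem 3

Take $\mu=0$, and write $Y=\sum_i\sqrt{\lambda_i}\,g_ie_i$ with independent standard normal $g_i$. Let $Y_1,\dots,Y_k$ be independent copies of $Y$. Define
$$
\varphi(y):=\mathbb E[y,Y_2,\dots,Y_k],\qquad\psi(y):=\nabla\varphi(y)\quad(y\ne0),\qquad\psi_i:=\langle\psi,e_i\rangle.
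$$
Differentiation under the expectation is valid, since $y\notin\operatorname{span}(Y_2,\dots,Y_k)$ almost surely and the gradient of the bracket has norm $[Y_2,\dots,Y_k]$. Reflections of single coordinates preserve both volumes and the law of $Y$. Hence $\psi_i$ is odd in the $i$th coordinate and even in the others.

### C.1. Asymptotic normality

By (7), $\Delta_k(x,X_1,\dots,X_k)=\beta\|p-\Pi x\|$. Here $\beta=\Delta_{k-1}(X_1,\dots,X_k)$, the operator $\Pi$ projects orthogonally to the differences $X_j-X_1$, and $p=\Pi X_1$. At $x=0$, the gradient is $-\beta p/\|p\|$. The Hessian is $(\beta/\|p\|)(I-\Pi_*)$, where $\Pi_*$ projects onto $\operatorname{span}(X_1,\dots,X_k)$. The remainder in the second-order Taylor expansion is at most
$$
C\,\frac{\beta\|x\|^2}{\|p\|}\min\Big\{1,\frac{\|x\|}{\|p\|}\Big\}. \tag{11}
$$
This follows from Taylor's theorem if $\|x\|\le\|p\|/2$, and from the triangle inequality otherwise.

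*The gradient.* By (7), $\mathbb E\beta^2<\infty$. The vector $\beta p/\|p\|$ is the sum of the $k$ partial gradients of $[X_1,\dots,X_k]$. The $j$th of these is odd in $X_j$. Therefore
$$
\mathbb E(\beta p/\|p\|\mid X_1)=(\mathbb ER)^{k-1}\psi(X_1),
$$
and $\psi(X_1)=\psi(Y_1)$ has mean zero.

*The Hessian.* Put $T=\prod_jR_j$ and $s^2=\sum_jR_j^{-2}$. Given the $R_j$, mix $Y_1,\dots,Y_k$ by an orthogonal matrix with first row $(sR_j)^{-1}$, $j=1,\dots,k$. This gives
$$
[X_1-x,\dots,X_k-x]=T\,[Y_1'-sx,Y_2',\dots,Y_k'],
$$
where the $Y_j'$ are independent copies of $Y$, independent of the $R_j$. Since $\mathbb E(Ts^2)=k(\mathbb ER)^{k-1}\mathbb ER^{-1}$, the mean Hessian is
$$
H=k(\mathbb ER)^{k-1}(\mathbb ER^{-1})M,\qquad M:=\mathbb E\{w(I-\Pi_*)\},\qquad
w:=\frac{[Y_2,\dots,Y_k]}{\operatorname{dist}\{Y_1,\operatorname{span}(Y_2,\dots,Y_k)\}},
$$
with $\Pi_*$ now formed from the $Y_j$.

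Given $Y_2,\dots,Y_k$, the residual of $Y_1$ is Gaussian. Its two largest variances are at least the $(k+1)$th largest eigenvalue of $\Sigma$. Thus $\mathbb Ew<\infty$, and consequently $\mathbb E(\beta/\|p\|)<\infty$.

By reflection symmetry, $M$ is diagonal, with $M_{ii}=\mathbb E\{w(1-\|\Pi_*e_i\|^2)\}$. These entries are positive because $\dim\mathcal H>k$. In infinite dimension they tend to $\mathbb Ew>0$. So $H$ has a bounded inverse.

*The limit.* We use the law of large numbers and Hoeffding's projection for Hilbert-valued $U$-statistics (Borovskikh, 1996). The sample Hessian is a scalar $U$-statistic times $I$, minus a Hilbert–Schmidt-valued $U$-statistic. It therefore converges to $H$ in operator norm. By (11) and dominated convergence, uniformly for $v$ in bounded sets,
$$
n\{F_n(v/\sqrt n)-F_n(0)\}=-\langle U_n,v\rangle+\tfrac12\langle Hv,v\rangle+o_p(1),
$$
where $U_n=k(\mathbb ER)^{k-1}n^{-1/2}\sum_{j=1}^n\psi(X_j)$.

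We finish with the usual convexity argument (Hjort and Pollard, 1993). On a sphere of any fixed radius about $H^{-1}U_n$, the left side exceeds its value at the centre by at least a positive constant, with probability tending to one. By convexity, the same holds outside the sphere. Hence $\sqrt n\hat\mu_n=H^{-1}U_n+o_p(1)$, and the central limit theorem applies.

The covariance of $\psi(Y)$ is diagonal by symmetry. Almost surely, the line $Y_1+\mathbb Re_i$ misses $\operatorname{span}(Y_2,\dots,Y_k)$. Gaussian integration by parts along this line gives $\mathbb E\{g_i\psi_i(Y)\}=\sqrt{\lambda_i}M_{ii}$. Part (i) follows, with
$$
\varepsilon_i(\Sigma)=\frac{(\mathbb E\{g_i\psi_i(Y)\})^2}{\mathbb E\,\psi_i(Y)^2}. \tag{12}
$$

### C.2. The lower bound

We first write $\varphi$ as a mixture of norms of $k$-dimensional projections. The starting point is the Gaussian representation of intrinsic volumes; see Vitale (2007).

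Let $\xi_1,\xi_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^k$, independent of the data. Put $\Xi y=\sum_j\langle y,e_j\rangle\xi_j$ and $A=\sum_j\lambda_j\xi_j\xi_j^\top$. For fixed $v_1,\dots,v_k$, the expectation $\mathbb E|\det(\Xi v_1,\dots,\Xi v_k)|$ is a constant times $[v_1,\dots,v_k]$. Given the $\xi_j$, the vectors $\Xi Y_2,\dots,\Xi Y_k$ are independent $N_k(0,A)$. Integrating over them first gives
$$
\varphi(y)=C\,\tilde{\mathbb E}\,\|A^{-1/2}\Xi y\|.
$$
Here $\tilde{\mathbb E}$ is expectation over the $\xi_j$ under the probability measure with density proportional to $|A|^{1/2}$.

Put $a_j=\sqrt{\lambda_j}A^{-1/2}\xi_j$, so that $\sum_ja_ja_j^\top=I_k$. Fix $i$ and define
$$
t=\|a_i\|^2\in(0,1],\qquad Z=\sum_jg_ja_j,\qquad Z'=Z-2g_ia_i,\qquad f(z)=\frac{\langle a_i,z\rangle}{\sqrt t\,\|z\|}.
$$
Differentiation gives $\sqrt{\lambda_i}\,\psi_i(Y)=C\,\tilde{\mathbb E}\{\sqrt t\,f(Z)\}$. The left side is odd in $g_i$, so we may antisymmetrize inside the expectation:
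$$
\sqrt{\lambda_i}\,\psi_i(Y)=C\,\tilde{\mathbb E}\,\eta,\qquad\eta:=\tfrac12\sqrt t\,\{f(Z)-f(Z')\}. \tag{13}
$$
This step will reduce the size of the integrand from order $\sqrt t$ to order $t$.

Condition on the $\xi_j$, and write $\mathbb E_g$ for expectation over the $g_j$. Choose coordinates in $\mathbb R^k$ so that $a_i$ lies along the positive first axis. Then $Z$ and $Z'$ are standard Gaussian vectors that agree in their last $k-1$ coordinates. Their first coordinates have correlation $r=1-2t$ and are independent of the rest.

Let $\chi_k$ be the norm of a standard Gaussian vector in $\mathbb R^k$. Since $\mathbb E_g(g_i\mid Z)=\sqrt t\,Z_1$,
$$
\mathbb E_g(g_i\eta)=t\,\mathbb E_g(Z_1^2/\|Z\|)=t\,\mathbb E\chi_k/k. \tag{14}
$$

Let $k\ge3$, and expand $f=\sum_mf_m$ in Hermite polynomials of the first coordinate. Since $1-r^m\le m(1-r)$ for $r\in[-1,1]$,
$$
\mathbb E_g\eta^2=\frac t2\sum_m(1-r^m)\|f_m\|_2^2\le t^2\sum_mm\|f_m\|_2^2=t^2\kappa_k. \tag{15}
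$$
Here
$$
\kappa_k:=\mathbb E(\partial_1f)^2=\mathbb E\,\frac{(1-Z_1^2/\|Z\|^2)^2}{\|Z\|^2}=\frac{k^2-1}{k(k+2)}\cdot\frac1{k-2}.
$$
The evaluation uses the independence of radius and direction, the moments $\mathbb E(Z_1^2/\|Z\|^2)=1/k$ and $\mathbb E(Z_1^4/\|Z\|^4)=3/\{k(k+2)\}$, and $\mathbb E\chi_k^{-2}=1/(k-2)$.

Put $\bar\eta=\tilde{\mathbb E}\eta/\tilde{\mathbb E}t$. By (12), (13) and (14),
$$
\mathbb E(g_i\bar\eta)=\frac{\mathbb E\chi_k}{k},\qquad
\varepsilon_i(\Sigma)=\frac{(\mathbb E\chi_k/k)^2}{\mathbb E\bar\eta^2}. \tag{16}
$$
Minkowski's integral inequality and (15) give $\mathbb E\bar\eta^2\le\kappa_k$. Since $\mathbb E\chi_k=\sqrt2\,\Gamma((k+1)/2)/\Gamma(k/2)$, we obtain $\varepsilon_i(\Sigma)\ge\gamma_k$.

### C.3. Sharpness

Let $k\ge1$. First take $\dim\mathcal H=k+1$, $i=k+1$ and
$$
\Sigma=\operatorname{diag}(1,\dots,1,\delta^2,\delta^4),\qquad\delta\downarrow0,
$$
with $k-1$ unit entries. The matrix $(\langle a_j,a_l\rangle)_{j,l}$ equals $I-\mathbf n\mathbf n^\top$, where $\mathbf n$ is a unit vector in the kernel of the matrix with columns $\sqrt{\lambda_j}\xi_j$. Up to sign, $\mathbf n=(\sqrt t\,v,\sqrt{1-t})$ for a unit vector $v\in\mathbb R^k$.

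*The law of $(t,v)$.* The vector $\omega$ of signed maximal minors of $(\xi_1,\dots,\xi_{k+1})$ has a rotation invariant law. The minors of the scaled matrix form the vector $|\Sigma|^{1/2}\Sigma^{-1/2}\omega$. It spans the kernel, and by the Cauchy–Binet formula its norm is $|A|^{1/2}$. The length of $\omega$ is independent of its direction, so in computing the weighted law of $\mathbf n$ we may take $\omega$ to be standard Gaussian. Then
$$
\mathbf n\propto(\delta u,\omega_{k+1}),\qquad u:=(\delta\omega',\omega_k),\qquad\omega':=(\omega_1,\dots,\omega_{k-1}).
$$
The quantity $\bar\eta$ is the average of $\eta/t$ under the weight $t|A|^{1/2}$, which is proportional to
$$
\frac{\|u\|^2}{(\delta^2\|u\|^2+\omega_{k+1}^2)^{1/2}}\le\frac{\|u\|}{\delta}. \tag{17}
$$
The expectation of the weight (17) tends to infinity, by Fatou's lemma and $\mathbb E|\omega_{k+1}|^{-1}=\infty$. Fix $\theta>0$.

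- If $t>\theta$, then $|\omega_{k+1}|\le\delta\|u\|/\sqrt\theta$. This event has weighted mass at most $\mathbb E\|u\|^2/\sqrt\theta$.
- If $1-v_k^2>\theta$, then $\|u\|/\delta\le\|\omega'\|/\sqrt\theta$. This event has weighted mass at most $\mathbb E\|\omega'\|/\sqrt\theta$.

Both masses stay bounded. Under the normalized weight, therefore, $t\to0$ and $v_k^2\to1$ in probability.

*The limit of $\bar\eta$.* Fix $g=(z,g_i)$ with $z\in\mathbb R^k\setminus\{0\}$. From $Z^\top Z=g^\top(I-\mathbf n\mathbf n^\top)g$ and $\sqrt t\,Z_1=g_i-\mathbf n_i\langle\mathbf n,g\rangle$, we get
$$
Z_1,\;Z_1'=\pm\sqrt t\,g_i-\sqrt{1-t}\,\langle z,v\rangle,\qquad
\|Z\|^2-Z_1^2=\|z\|^2-\langle z,v\rangle^2.
$$
For small $t$, uniformly in $v$, the segment from $Z'$ to $Z$ stays at distance at least $\|z\|/2$ from the origin. There $\eta/t$ is $g_i$ times a value of $\partial_1f$ on the segment, by the mean value theorem. For other $t$, we have $|\eta/t|\le t^{-1/2}$. So $\eta/t$ is bounded for fixed $g$, and
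$$
\bar\eta\longrightarrow g_i\,\frac{1-z_k^2/\|z\|^2}{\|z\|}\qquad\text{for almost every }g.
$$

For $k\ge3$, the limit has second moment $\kappa_k$. For $k=2$, its second moment is infinite. In both cases, Fatou's lemma and (16) give $\limsup\varepsilon_i(\Sigma)\le\gamma_k$.

For $k=1$, the limit is zero. If $\bar\eta$ were bounded in $L^2$ along a sequence, it would converge weakly to zero, contradicting the first identity in (16). Hence $\varepsilon_i(\Sigma)\to0$.

*Higher dimensions.* Append a summable sequence of positive eigenvalues and scale it down to zero. Then $A$ decreases to its previous value, and $a_i$ and $Z$ converge almost surely. Since $|\sqrt t\,f|\le1$, dominated convergence in (12) and (13) shows that $\varepsilon_i$ converges to its value in dimension $k+1$. The infimum is thus $\gamma_k$ in every dimension greater than $k$. ∎

## Appendix D. Proofs of Theorems 4 and 5

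**Proof of Theorem 4.** (i) We apply the triangle inequality argument for the spatial median (Lopuhaä and Rousseeuw, 1991) to one argument at a time. Put
$$
N(v_1,\dots,v_k)=\Big([v_1,\dots,v_k]^2+c\prod_l\|v_l\|^2\Big)^{1/2}.
$$
With all arguments but the $j$th fixed, this is a seminorm $N_j$. Writing $w=\prod_{l\ne j}\|v_l\|$, it satisfies
$$
\sqrt c\,w\|v\|\le N_j(v)\le\sqrt{1+c}\,w\|v\|.
$$

Let $u_1,\dots,u_n$ be the images of the contaminated sample under $\Phi$. Choose $r>0$ bounding the norms of the images of the original sample. Suppose that $y=\Phi(x)$ satisfies
$$
\|y\|>\frac{2nr\sqrt{1+1/c}}{n-k+1-2m}. \tag{18}
$$
Up to a constant, $F_{n,c}(x)$ is the sum of $N(u_{i_1}-y,\dots,u_{i_k}-y)$ over ordered tuples of distinct indices. Replace $y$ by $0=\Phi(o)$ in the $k$ arguments successively.

At step $j$, fix the other indices. There remain $n-k+1$ choices of $i_j$, of which at most $m$ are contaminated. Each clean term decreases by at least $N_j(y)-2\sqrt{1+c}\,wr$. Each contaminated term increases by at most $N_j(y)$. The net decrease is at least
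$$
w\{(n-k+1-2m)\sqrt c\,\|y\|-2nr\sqrt{1+c}\}.
$$
By (18), this is nonnegative, and it is positive when $w>0$. At the first step, $w>0$ whenever the other indices are clean, because $\|y\|>r$. Hence $F_{n,c}(x)>F_{n,c}(o)$. So no minimizer satisfies (18), and Theorem 1(iii) turns this into a bound on $d(o,x)$.

(ii) Minimizers of $F_n$ and $F_{n,c}$ exist almost surely for large $n$. Indeed, orthogonal projection onto the affine hull of the sample increases neither function, and both are coercive on this finite-dimensional set. Maclaurin's inequality gives
$$
F_n(x)\le F_{n,c}(x)\le F_n(x)+\sqrt c\,\Big(n^{-1}\sum_j\|X_j-x\|\Big)^k.
$$
At a minimizer of $F_n$, the last term is $O_p(\sqrt c)$ by Theorem 3. If $c_n=o(n^{-2})$, a minimizer of $F_{n,c_n}$ therefore minimizes $F_n$ up to $o_p(1/n)$. ∎

**Proof of Theorem 5.** Rescale the metric so that the plane $\mathbb H\subset\mathcal X$ has curvature $-1$. This does not change the maximizers. The nearest-point projection onto $\mathbb H$ is 1-Lipschitz (Bridson and Haefliger, 1999, II.2.4). Choose $x\in\mathbb H$ at distance at least one from the projection of $K$. Replace three observations by points $y_1,y_2,y_3\in\mathbb H$ at distance $L$ from $x$, in directions $120^\circ$ apart. We let $L\to\infty$.

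Let $z\in K$, and let $z'$ be its projection, with polar coordinates $(\varrho,\theta)$ about $x$. Put $C=\cosh\varrho$ and $S=\sinh\varrho$, and let $\theta_j$ be the angle at $x$ between $z'$ and $y_j$. As $L$ grows, $d(z',y_j)-L$ decreases to $\log(C-S\cos\theta_j)$, by the hyperbolic law of cosines. Moreover,
$$
\prod_{j=1}^3(C-S\cos\theta_j)=C^3-\tfrac34CS^2-\tfrac14S^3\cos3\theta_1\ge C^3-CS^2=C.
$$
Since $d(z,y_j)\ge d(z',y_j)$, it follows that
$$
\sum_jd(z,y_j)-3L\ge\log\cosh1\qquad(z\in K). \tag{19}
$$

For $z\in K\cup\{x\}$, write $d_j=d(z,y_j)=L+O(1)$. The law of cosines gives $d(y_j,y_l)=2L+O(1)$. So the excesses $s_{jl}(z)=d_j+d_l-d(y_j,y_l)$ are bounded, uniformly in $z$ and $L$. The normalized entries of $B_3$ are
$$
a_{jl}=\frac{b(z;y_j,y_l)}{d_jd_l}=-1+\frac{2s_{jl}(z)}L+O(L^{-2}).
$$
Substituting in (2) gives
$$
h^2(z,y_1,y_2,y_3)=(d_1d_2d_3)^2\Big(5+2a_{12}a_{13}a_{23}-\sum_{j<l}a_{jl}^2\Big)=8L^5\sum_{j<l}s_{jl}(z)+O(L^4).
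$$
By (19), the sum of excesses at any $z\in K$ exceeds that at $x$ by at least $2\log\cosh1$. Hence, for some $c_0>0$ and all large $L$,
$$
h(z,y_1,y_2,y_3)-h(x,y_1,y_2,y_3)\ge c_0L^{5/2}\qquad(z\in K).
$$

Every other triple of observations contains at most two of the $y_j$. Since $0\le h\le\sqrt5\,d_1d_2d_3$, each such triple contributes $O(L^2)$ at $x$ and a nonnegative amount at $z$. For large $L$, the point $x$ is therefore strictly deeper than every point of $K$. The same argument applies if a fourth observation is replaced by $x$, which proves the in-sample statement. ∎
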